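# Local BayesSum: Negative Weights Beat the Importance Sampling Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo needs about $\exp(\mathrm{KL})$ uniform samples to estimate the normalizing constant of a large Potts model, where KL is the divergence of the model from the uniform distribution. We ask whether BayesSum, the discrete Bayesian quadrature of Kang et al. (2025), can lower this exponent. On uniformly sampled points it cannot, for any fixed lengthscale. On tightly clustered points it can. We show that an average of BayesSum estimates over small random Hamming balls matches, with $N^{1-c}$ evaluations, the mean absolute error of Monte Carlo with an exponentially large number $N$, up to a constant factor and an exponentially small term. One set of precomputed weights does this for all Potts models whose parameters obey a given norm bound. For independent spins, negative weights lower the exponent in $L^p$ for every $1\le p<2$, but not for $p=2$.

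## 1 Introduction

Let $\mathcal X=\mathbb Z_q^d$ with $q\ge2$ fixed, let $\mathbb P$ be uniform on $\mathcal X$, and let $f$ be the Boltzmann weight of a Potts model. We study the approximation of

$$I=\mathbb E_{X\sim\mathbb P}[f(X)]\qquad\text{by}\qquad \hat I=\sum_{j=1}^N w_jf(x_j),\tag{1}$$

where the nodes and weights may be random but are chosen without looking at $f$. Such weights can be computed once and reused for every parameter value visited while fitting the model.

Kang et al. (2025) introduced *BayesSum*, which obtains the weights from a Gaussian process prior. For Potts models, they report a much smaller mean absolute error than Monte Carlo (MC), with a margin that shrinks as $d$ grows. Their error bound is proportional to the unsampled mass $1-N/q^d$, so it does not explain what happens in high dimension. For MC the answer is known: the required sample size is $e^{Rd+o(d)}$, where $R$ is the Kullback–Leibler divergence per site (Chatterjee and Diaconis, 2018). Below this size the sample misses the configurations that carry the mass of $f$.

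In this paper, we ask whether BayesSum weights, which can be negative, can recover $I$ *without visiting those configurations*. The answer depends on where the nodes are placed.

1. *Clustered nodes.* We propose *Local BayesSum*, which averages BayesSum estimates from small random Hamming balls. It is unbiased, and it succeeds with $e^{R'd}$ evaluations for some $R'<R$ (Theorem 1 and Corollary 1). No high-temperature assumption is needed.
2. *Uniform nodes.* BayesSum on points sampled uniformly without replacement fails at every exponent below $R$ (Theorem 2).
3. *The error criterion.* For independent spins, negative weights lower the exponent in $L^p$ for all $1\le p<2$. They do not lower it for $p=2$, and they never bring it to zero (Theorem 3). In particular, signed mixtures of codewords can simulate the uniform output of a symmetric channel at rates strictly below its capacity.

## 2 Background and Related Work

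We first review the known sample size thresholds, and then fix notation for the kernel and the models.

### 2.1 Existing methods

**Importance sampling:** Chatterjee and Diaconis (2018) proved that about $\exp(\mathrm{KL})$ samples are necessary and sufficient when the log-density concentrates. Block and Shetty (2026) study the problem under bounds on general $f$-divergences. Both use independent draws from a proposal. Annealing methods (e.g., Guo et al., 2026) sample from distributions that depend on $f$, so they are not of the form (1).

**Soft covering:** The same threshold governs how many codewords are needed to approximate the output of a channel (Wyner, 1975; Han and Verdú, 1993). In $L^p$, the Kullback–Leibler divergence is replaced by the Rényi divergence (Yu and Tan, 2019; Pathegama and Barg, 2023). These converses hold for every codebook, but they rely on non-negative weights.

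**Signed weights:** In $L^2$, lower bounds for positive weights often extend to all weights. Vybíral (2020) proved that $M\circ M\succeq N^{-1}\mathbf 1\mathbf 1^\top$ for every $N\times N$ correlation matrix $M$, and used this to settle Novak's conjecture on quadrature. Signed coefficients have long been used to extrapolate beyond a sample in species estimation (Good and Toulmin, 1956). We know of no earlier result in which they lower the thresholds above.

### 2.2 Bayesian quadrature with the exponential Hamming kernel

We refer to Mahsereci and Karvonen (2026) for a survey of Bayesian quadrature. Like Kang et al. (2025), we use $k(x,y)=e^{-\lambda d_H(x,y)}$, where $d_H$ is the Hamming distance. The lengthscale $\lambda\in(0,\infty)$ is equivalent to each of

$$\omega=(1-\tfrac1q)(1-e^{-\lambda})\in(0,1-\tfrac1q),\qquad \eta=\frac{\omega}{1-\omega}\in(0,q-1).$$

The kernel mean embedding is the constant $(1-\omega)^d$. With Gram matrix $\mathbf K$, the BayesSum weights are therefore

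$$(1-\omega)^d\,\mathbf K^{-1}\mathbf 1\qquad\text{or}\qquad \frac{\mathbf K^{-1}\mathbf 1}{\mathbf 1^\top\mathbf K^{-1}\mathbf 1}.\tag{2}$$

The first corresponds to a zero prior mean, and the second to a flat prior on a constant mean (Karvonen et al., 2018).

### 2.3 Potts models and the noise operator

For functions, $\mathbb E$ and $\|\cdot\|_p$ refer to the uniform distribution. Vector norms are written $|\cdot|_p$. Positive constants $C,c$ may change from line to line but never depend on $d$.

Let $\phi(x)\in\{0,1\}^{qd}$ be the one-hot encoding. The class $\mathcal F_d(B)$ consists of the functions

$$f(x)\propto\exp\Big(h^\top\phi(x)+\tfrac12\phi(x)^\top J\phi(x)\Big),\qquad |h|_2\le B\sqrt d,\quad J=J^\top,\quad\|J\|_{\rm op}\le B.$$

For suitable $B$, it covers bounded-degree and mean-field Potts models at any fixed temperature, as well as typical Sherrington–Kirkpatrick instances. We use the relative error $\mathrm{err}(\hat I)=\mathbb E|\hat I/I-1|$. All our estimators are linear, so we normalize $I=1$ in the analysis and call $f$ a density.

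A sequence of densities indexed by $d$ *has rate $R$* if, for each $\varepsilon>0$, there is $c>0$ such that

$$\mathbb E\big[f\,1\{|\log f-Rd|>\varepsilon d\}\big]\le e^{-cd}\quad\text{for all large }d.$$

By Chernoff's bound, this holds with $R=\Phi'(1)$ whenever $\Phi(u)=\lim d^{-1}\log\mathbb Ef^u$ exists near $u=1$ and is differentiable at $1$.

A *rule* is an estimator (1) whose law is unchanged when the same element of $\mathcal X$ is added to all nodes. This is no restriction for worst-case error over $\mathcal F_d(B)$, because the class is closed under translation and a uniform random shift can always be applied.

Let $E_i$ average over the $i$-th coordinate, and let $T_t=\prod_i((1-t)\mathrm{Id}+tE_i)$ be the noise operator. We use hypercontractivity (Diaconis and Saloff-Coste, 1996): there is $\alpha\in(0,\frac12]$, depending only on $q$, such that

$$\|T_tg\|_2\le\|g\|_p\qquad\text{for }p=1+(1-t)^{4\alpha},\quad 0<t<1.\tag{3}$$

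Finally, let $H(\tau)=\tau\log\frac{q-1}{\tau}+(1-\tau)\log\frac1{1-\tau}$. For $\tau\le1-1/q$, a Hamming ball of radius $\tau d$ has $e^{dH(\tau)+O(\log d)}$ points, and never more than $e^{dH(\tau)}$.

## 3 Methodology

### 3.1 Local BayesSum

Fix a radius $r$. Let $Uf(x)$ be the flat-prior BayesSum estimate of $I$ whose nodes are all the points within distance $r$ of $x$. Draw independent uniform centres $x_1,\dots,x_n$ and set

$$\hat I_{\rm loc}=\frac1n\sum_{j=1}^nUf(x_j).\tag{Local BayesSum}$$

The operator $U$ has a closed form. It is an instance of the sparse grid formula for product kernels (Wasilkowski and Woźniakowski, 1995; Plumlee, 2014).

**Lemma 1.** *Let $A_i=(1+\eta)E_i-\mathrm{Id}$ and $A_S=\prod_{i\in S}A_i$. Then*

$$U=\frac{\sum_{|S|\le r}A_S}{\sum_{j\le r}\binom dj\eta^j}.$$

*In particular, $\hat I_{\rm loc}$ is unbiased.*

*Proof.* The value $\sum_{|S|\le r}A_Sf(x)$ is a weighted sum of values of $f$ on the ball around $x$. Its weight vector is $\mathbf K^{-1}\mathbf 1$ provided that it equals $1$ for $f=k(\cdot,y)$ whenever $y$ lies in the ball.

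Write $k(x,y)=\prod_ik_i$ with $k_i=e^{-\lambda1\{x_i\ne y_i\}}$. Each factor has mean $1/(1+\eta)$, so $A_i$ replaces $k_i$ by $1-k_i$. This vanishes when $x_i=y_i$, so the restriction $|S|\le r$ removes only zero terms. The sum is therefore $\prod_i(k_i+1-k_i)=1$.

Normalization and unbiasedness follow from $\mathbb E[A_Sf]=\eta^{|S|}\mathbb Ef$. ∎

**Computational cost:** The unnormalized weight at distance $j$ from the centre is $a^j\sum_{l=0}^{r-j}\binom{d-j}l(a-1)^l$, where $a=(1+\eta)/q<1$. Only $r+1$ numbers must be stored, and no linear system is solved.

**Hyperparameter selection:** Given $0<t<1$ and $0<\tau<t(1-1/q)$, we take

$$r=\lfloor\tau d\rfloor,\qquad\omega=\tau/t.\tag{4}$$

The reason is as follows. Replacing $f$ by $T_tf$ preserves $I$ and lowers the MC exponent by order $t$. Evaluating $T_tf$ directly involves a ball of radius of order $td$, and its cost in the exponent, of order $t\log(1/t)$, exceeds the gain. Under (4), however, $U$ does the job of $T_t$ using a much smaller ball.

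For a product density $f=\prod_if_i(x_i)$ with $\mathbb Ef_i=1$, define

$$g_i=(1-t)f_i+t,\qquad\chi_t(f)=\frac1d\sum_i\mathbb E\frac{(f_i-g_i)^2}{g_i}=\frac{t^2}d\sum_i\mathbb E\frac{(f_i-1)^2}{g_i}.$$

Note that $T_tf=\prod_ig_i$.

**Lemma 2.** *Assume (4), and let $\chi<\tau/(1-\tau)$. There are $C,c>0$, depending only on $t,\tau,\chi$, such that every product density with $\chi_t(f)\le\chi$ satisfies*

$$\mathbb E\big(|Uf|-C\,T_tf\big)_+\le Ce^{-cd}.\tag{5}$$

*Moreover, $\|Uf\|_1\le C\sqrt d\,3^d$ for every product density.*

*Proof.* The numerator in Lemma 1 is the coefficient of $z^r$ in $(1-z)^{-1}\prod_i(\mathrm{Id}+zA_i)$. The denominator is at least $\binom dr\eta^r$. Hence, for any lengthscale and any $0<\xi<1$, Cauchy's formula gives

$$|Uf|\le\frac1{(1-\xi)(\xi\eta)^r\binom dr}\int_{-\pi}^{\pi}\prod_i\big|f_i+\xi e^{\mathrm i\theta}(1+\eta-f_i)\big|\,\frac{d\theta}{2\pi}.\tag{6}$$

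Choose $\xi\eta=\tau/(1-\tau)$, which is allowed because $\tau<\omega$. Put $u_i=(1-\tau)f_i$ and $v_i=t-(t-\tau)f_i$, so that $u_i+v_i=g_i$. The $i$-th factor in (6) is then $|u_i+e^{\mathrm i\theta}v_i|/(1-\tau)$. Stirling's formula gives $\binom dr\tau^r(1-\tau)^{d-r}\ge c/\sqrt d$, so

$$|Uf|\le C\sqrt d\int_{-\pi}^\pi P_\theta\,d\theta,\qquad P_\theta=\prod_i|u_i+e^{\mathrm i\theta}v_i|.\tag{7}$$

Since $\mathbb E(|u_i|+|v_i|)\le3$, the last claim of the lemma follows.

Now put $y=1-\cos\theta$ and $\sigma_i=u_iv_i/g_i^2$. Then

$$|u_i+e^{\mathrm i\theta}v_i|=g_i\sqrt{1-2\sigma_iy}\le g_i(1-\sigma_iy)\le g_ie^{-\sigma_iy}.\tag{8}$$

As $0\le u_i/g_i\le1/(1-t)$, we have $|\sigma_i|\le\Sigma:=(1-t)^{-2}$. Also,

$$\mathbb E[g_i\sigma_i]=(1-\tau)-(1-\tau)^2\,\mathbb E\frac{f_i^2}{g_i},\qquad\mathbb E\frac{f_i^2}{g_i}=1+\mathbb E\frac{(f_i-g_i)^2}{g_i}.$$

Under the density $T_tf$, the variable $V=\sum_i\sigma_i$ is thus a sum of independent bounded terms. Its mean is at least $md$, where $m=(1-\tau)(\tau-(1-\tau)\chi)>0$.

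On $\{V\ge md/2\}$, (7) and (8) give

$$|Uf|\le C\sqrt d\;T_tf\int_{-\pi}^\pi e^{-md(1-\cos\theta)/2}\,d\theta\le C\,T_tf.$$

On the complement,

$$\mathbb E\big[P_\theta1\{V<md/2\}\big]\le\min\big\{e^{-mdy},\ e^{\Sigma dy-m^2d/(8\Sigma^2)}\big\}.$$

The first bound comes from taking expectations in the middle expression of (8), one coordinate at a time. The second comes from $P_\theta\le e^{\Sigma dy}T_tf$ and Hoeffding's inequality. Use the first when $y\ge m^2/(16\Sigma^3)$ and the second otherwise. The minimum is then at most $e^{-cd}$ uniformly in $\theta$, and (7) yields (5). ∎

**Convergence guarantees:** Our main result compares Local BayesSum directly with the MC estimator $\hat I_{\rm MC}$ based on $N$ independent uniform samples.

**Theorem 1.** *For every $q$, $B$ and $R_0>0$, there are $\lambda,\tau,c,C>0$ with the following property. For every $d$ and every $N\ge e^{R_0d}$, Local BayesSum with radius $\lfloor\tau d\rfloor$ and a suitable $n=n(N)$ uses at most $2N^{1-c}$ evaluations and satisfies*

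$$\mathrm{err}(\hat I_{\rm loc})\le C\,\mathrm{err}(\hat I_{\rm MC})+Ce^{-cd}\qquad\text{for all }f\in\mathcal F_d(B).$$

*Proof.* We use (4) with $\tau=t\log^{-3/2}(1/t)$, where $t$ is small in terms of $q,B,R_0$.

*Step 1: (5) holds on $\mathcal F_d(B)$.* We apply the Hubbard–Stratonovich decomposition, as in Bauerschmidt and Bodineau (2019). Since $|\phi(x)|_2^2=d$, replacing $J$ by $J'=J+B\,\mathrm{Id}$ does not change the density $f$, and $0\preceq J'\preceq2B\,\mathrm{Id}$.

Let $X$ have density $f$, let $\zeta$ be an independent standard Gaussian vector in $\mathbb R^{qd}$, and put $Y=\sqrt{J'}\phi(X)+\zeta$. By Bayes' rule, the conditional density of $X$ given $Y$ is the product density

$$f_\ell(x)\propto e^{\ell^\top\phi(x)},\qquad\ell=h+J'\phi(X)+\sqrt{J'}\zeta.$$

Thus $f$ is the average of $f_\ell$ over the random field $\ell$.

By Gaussian concentration, $|\zeta|_2\le(\sqrt q+2)\sqrt d$ with probability at least $1-e^{-2d}$. On this event $|\ell|_2^2\le Ld$, with $L=L(q,B)$. Call site $i$ good if its block of $\ell$ has Euclidean norm at most $\frac14\log(1/t)$. The fraction of sites that are not good is at most $16L/\log^2(1/t)$.

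At good sites the factor $f_i$ of $f_\ell$ is at least $\sqrt t$, and so $g_i\ge\sqrt t$. At all sites $g_i\ge t$ and $\mathbb E(f_i-1)^2\le q$. For small $t$, it follows that

$$\chi_t(f_\ell)\le qt\Big(\sqrt t+\frac{16L}{\log^2(1/t)}\Big)\le\tau.$$

Lemma 2 applies with $\chi=\tau$. The left side of (5) is convex in $f$, so we may average over $\ell$. The exceptional fields contribute at most $Ce^{-2d}\sqrt d\,3^d$, which is exponentially small. This proves (5) for $f$.

*Step 2: truncation.* Let $\bar f=\min(f,N)$. For $a_j\ge0$ we have $(\sum_ja_j-1)_+\ge\sum_j(a_j-1)_+$. Taking $a_j=f(x_j)/N$ at the MC nodes gives

$$\|f-\bar f\|_1\le\mathbb E(\hat I_{\rm MC}-1)_+\le\mathrm{err}(\hat I_{\rm MC}).$$

With $p$ as in (3), we have $\|\bar f\|_p^p\le N^{p-1}$ and $(2-p)/p=\tanh\big(2\alpha\log\frac1{1-t}\big)\ge\alpha t$. Therefore

$$\|T_t\bar f\|_2^2\le N^{1-(2-p)/p}\le N^{1-\alpha t}.$$

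*Step 3: the error.* Let $G$ be $Uf$ clipped pointwise to $[-CT_t\bar f,\,CT_t\bar f]$, with $C$ from (5). By Steps 1 and 2,

$$\|G\|_2^2\le CN^{1-\alpha t},\qquad\|Uf-G\|_1\le Ce^{-cd}+C\,\mathrm{err}(\hat I_{\rm MC}).$$

Since the centres are independent and $\mathbb E[Uf]=1$,

$$\mathrm{err}(\hat I_{\rm loc})\le n^{-1/2}\|G\|_2+2\|Uf-G\|_1.\tag{9}$$

Take $n=\lceil N^{1-\alpha t/2}\rceil$. The first term is then at most $Ce^{-\alpha tR_0d/4}$.

*Step 4: the cost.* We have $H(\tau)\le\tau\log(eq/\tau)=O\big(t/\sqrt{\log(1/t)}\big)$. For small $t$ this is at most $\alpha tR_0/4$. The number of evaluations is then at most $ne^{dH(\tau)}\le2N^{1-\alpha t/4}$. ∎

**Corollary 1.** *If $f\in\mathcal F_d(B)$ has rate $R>0$, then for some $R'<R$, Local BayesSum has exponentially small relative error with $O(e^{R'd})$ evaluations.*

*Proof.* Take $N=\lceil e^{(R+2\varepsilon)d}\rceil$. Clipping $f$ at $e^{(R+\varepsilon)d}$ and arguing as in (9) shows that $\mathrm{err}(\hat I_{\rm MC})$ is exponentially small. Apply Theorem 1 with $R_0=R$, and choose $\varepsilon$ so that $(1-c)(R+2\varepsilon)<R$. ∎

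**Remark 1 (Unvisited configurations).** Each node is uniformly distributed. By Markov's inequality, with high probability no node lies in $\{f>e^{(R+R')d/2}\}$. This set carries all but an exponentially small fraction of $I$. Local BayesSum therefore recovers $I$ entirely by extrapolation.

### 3.2 BayesSum on uniformly sampled points

We next show that clustering and negative weights both matter. The first step adapts the argument of Chatterjee and Diaconis (2018) to weighted sums.

**Lemma 3.** *For any rule with at most $N$ nodes, any density $f$, and any $L,W,\delta>0$,*

$$\Pr(|\hat I|>\delta)\le\frac NL+\Pr(|w|_1>W)+\frac W\delta\,\mathbb E[f1\{f\le L\}].$$

*Proof.* Add an independent uniform shift to the nodes. This leaves the law of $\hat I$ unchanged and makes each node uniform given the weights. Some node has $f(x_j)>L$ with probability at most $N/L$. Otherwise $|\hat I|\le\sum_j|w_j|f(x_j)1\{f(x_j)\le L\}$, and we apply Markov's inequality on the event $|w|_1\le W$. ∎

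**Theorem 2.** *Let $f$ have rate $R$, and let $N\le e^{R'd}$ with $R'<R$. Then $\hat I/I\to0$ in probability for*

*(a) every rule with non-negative weights of bounded sum;*

*(b) BayesSum with either choice of weights in (2) and any fixed $\lambda>0$, on $N$ points sampled uniformly without replacement.*

*Proof.* Take $L=e^{(R+R')d/2}$, so that $\mathbb E[f1\{f\le L\}]\le e^{-cd}$, and take $W=e^{cd/2}$. By Lemma 3, it suffices that $\Pr(|w|_1>W)\to0$. In case (a) this is immediate. In case (b) it is Lemma 4 in Appendix A, which applies because $f\le q^d$ forces $R'<R\le\log q$. ∎

By a union bound, (b) also covers a lengthscale selected from a fixed finite list using the data, as in the empirical Bayes procedure of Kang et al. (2025).

### 3.3 The role of the error criterion

Consider independent spins in a field, $f(x)\propto e^{-\beta d_H(x,0)}$ with $\beta>0$. Equivalently,

$$f(x)=\prod_i\varphi(x_i),\qquad\varphi(a)=1-s+sq\,1\{a=0\},\qquad0<s<1.\tag{10}$$

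Let $D_1=\mathbb E[\varphi\log\varphi]$, which is the rate of $f$, and let $D_p=\frac1{p-1}\log\mathbb E\varphi^p$ for $p>1$. Define $R_p$ as the infimum of those $R$ for which rules with at most $e^{Rd}$ nodes achieve $\mathbb E|\hat I-1|^p\to0$. By conditioning on everything except a uniform shift, this is the same as finding deterministic nodes and weights with

$$\Big\|\sum_jw_jf(\cdot+x_j)-1\Big\|_p\to0.\tag{11}$$

This is the soft covering problem for the $q$-ary symmetric channel, whose capacity is $D_1$.

Non-negative weights require rate at least $D_p$. For $p=1$ this is Theorem 2(a). For $p>1$ it follows from $\|\sum_jw_jf(\cdot+x_j)\|_p^p\ge N^{1-p}(\sum_jw_j)^p\|f\|_p^p$, as in Pathegama and Barg (2023).

**Theorem 3.** *For the model (10), $0<R_p<D_p$ for every $1\le p<2$, whereas $R_2=D_2$.*

*Proof.* Corollary 1 gives $R_1<D_1$. Appendix B shows that $R_1>0$, and $R_p\ge R_1$ by Jensen's inequality.

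For $1<p\le2$ and independent centred variables, $\mathbb E|\sum_jY_j|^p\le2\sum_j\mathbb E|Y_j|^p$ (von Bahr and Esseen, 1965). Hence

$$\mathbb E|\hat I_{\rm loc}-1|^p\le8n^{1-p}\|Uf\|_p^p.\tag{12}$$

Taking $r=0$ gives $R_p\le D_p$.

Now let $1<p<2$, and choose the lengthscale by $1+\eta=\mathbb E\varphi^p/\mathbb E\varphi^{p-1}$. This ratio exceeds $1$ because $\varphi$ and $\varphi^{p-1}$ have positive covariance, and it is at most $\max\varphi<q$. The function $Z=(1+\eta-\varphi)/\varphi$ then satisfies $\mathbb E[\varphi^pZ]=0$. For complex $z$, concavity of $u\mapsto u^{p/2}$ gives

$$|1+zZ|^p\le1+pZ\,\mathrm{Re}\,z+\tfrac p2|z|^2Z^2,$$

so $\|\varphi+z(1+\eta-\varphi)\|_p\le\|\varphi\|_pe^{C|z|^2}$.

Apply Minkowski's inequality to (6), with $r=\lfloor\tau d\rfloor$ and $\xi=\sqrt\tau\le\frac12$. Since $\binom dr\ge\tau^{-r}$, we obtain

$$\|Uf\|_p\le2\,(\sqrt\tau/\eta)^r\,e^{C\tau d}\,\|f\|_p,$$

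where $C$ and $\eta$ do not depend on $\tau$. Insert this in (12) and add the cost $H(\tau)=\tau\log\frac1\tau+O(\tau)$ of a ball. The result is

$$R_p\le D_p-\frac{2-p}{2(p-1)}\,\tau\log\frac1\tau+O(\tau),$$

which is less than $D_p$ for small $\tau$.

The lower bound for $p=2$ is an application of Vybíral (2020). For some $\mu>0$ we have $\mathbb E[f(\cdot+x)f(\cdot+y)]=e^{D_2d}\big(e^{-\mu d_H(x,y)}\big)^2$. Put $S=\sum_jw_j$. By the inequality quoted in Section 2.1, the squared norm in (11) is at least

$$1-2S+S^2e^{D_2d}/N\ \ge\ 1-Ne^{-D_2d}.\qquad∎$$

**Remark 2 (Posterior variance).** For $p=2$, the norm in (11) is the worst-case error in the RKHS of an exponential Hamming kernel. Its minimum over the weights is the BayesSum posterior standard deviation. The gain thus disappears exactly at the criterion by which Bayesian quadrature is usually analysed.

## 4 Examples

For the model (10), the threshold of Local BayesSum can be computed exactly. Write $s_t=(1-t)s$, $g=(1-t)\varphi+t$ and $D(t)=\mathbb E[g\log g]$. Direct calculation gives

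$$\chi_t(f)=\frac{(q-1)t^2s^2}{(1-s_t)(1+(q-1)s_t)}.$$

**Proposition 1.** *Assume (4) and $\chi_t(f)<\tau/(1-\tau)$, and let $\varepsilon>0$. If $n\ge e^{(D(t)+\varepsilon)d}$, then $\mathrm{err}(\hat I_{\rm loc})\to0$. If $n\le e^{(D(t)-\varepsilon)d}$, then $\hat I_{\rm loc}\to0$ in probability. The threshold exponent for the number of evaluations is therefore $D(t)+H(\tau)$.*

*Proof.* The product density $T_tf$ has rate $D(t)$. For the first claim, clip $Uf$ at $\pm C\min(T_tf,e^{(D(t)+\varepsilon/2)d})$ and use (5) and (9). For the second, (5) bounds $|\hat I_{\rm loc}|$ by $Cn^{-1}\sum_jT_tf(x_j)$ plus a term of exponentially small mean. Theorem 2(a) then applies to $T_tf$. ∎

**Binary spins:** Let $q=2$ and $s=1/2$, so that each spin is $0$ with probability $3/4$. MC and uniformly sampled BayesSum both fail below the exponent $D_1\approx0.1308$. Take $t=0.05$ and $\tau=0.00081$, which corresponds to $\lambda\approx0.033$. Then $\chi_t(f)\approx0.000807$, $D(t)\approx0.1175$ and $H(\tau)\approx0.0066$. The exponent of Local BayesSum is about $0.1241$.

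**Large alphabets:** Take $\tau=\chi_t(f)$. As $q\to\infty$, we have $D_1\sim s\log q$, $D(t)\sim s_t\log q$ and $H(\tau)\sim\tau\log q$. Letting $s\to0$ afterwards gives

$$\frac{D(t)+H(\tau)}{D_1}\to1-t+\frac{t^2}{1-t}.$$

At $t=1-1/\sqrt2$ this equals $2\sqrt2-2<0.83$. There are thus models for which Local BayesSum needs fewer than $N^{0.83}$ evaluations where MC needs $N$.

## 5 Conclusions

We have shown that $\exp(\mathrm{KL})$ is not a barrier for weighted sums of function values. BayesSum cannot cross it on uniformly sampled points, but the same kernel crosses it on small Hamming balls.

The gain is asymptotic. In the binary example, the radius is non-zero only for $d\ge1235$. The comparison is also confined to estimators of the form (1), and algorithms that use $h$ and $J$ directly can be much faster.

Three questions remain open. The first is the exact value of $R_p$ for $p<2$. The second is whether the gain survives when one Gaussian process is conditioned on all the balls jointly, since our proof averages separate posteriors. The third is whether an acquisition function for active BayesSum can discover such clustered designs.

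# Supplementary Material

## A BayesSum weights on uniformly sampled points

**Lemma 4.** *Fix $\lambda>0$ and $R'<\log q$, and sample $N\le e^{R'd}$ points uniformly without replacement. For every $\varepsilon>0$, both weight vectors in (2) satisfy $\Pr(|w|_1>e^{\varepsilon d})\to0$.*

The proof uses two published matrix inequalities.

* **Matrix Bernstein** (a special case of Tropp, 2012). Let $\psi_j\in\mathbb C^M$ be i.i.d. with $|\psi_j|_2^2\le\Delta$ and $\mathbb E\psi_j\psi_j^*\preceq\mathrm{Id}$. Then $\|N^{-1}\sum_{j\le N}\psi_j\psi_j^*-\mathbb E\psi_1\psi_1^*\|_{\rm op}\le\frac12$ with probability at least $1-2Me^{-N/(10\Delta)}$.
* **Random submatrices** (Tropp, 2008). Let $F$ be an $M\times M$ symmetric matrix with zero diagonal, and let $Y$ contain each index independently with probability $\delta$. Then, for an absolute constant $C$,

$$\mathbb E\|F_{YY}\|_{\rm op}\le C\Big(\log M\,\max_{x,y}|F_{xy}|+\sqrt{\delta\log M}\,\max_x|F_{x\cdot}|_2+\delta\|F\|_{\rm op}\Big).\tag{A.1}$$

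*Proof of Lemma 4.* The first vector in (2) is the second multiplied by $(1-\omega)^d\mathbf 1^\top\mathbf K^{-1}\mathbf 1$. This factor lies in $(0,1]$ because the posterior variance is non-negative. So let $w$ be the second vector. Passing to subsequences, we may assume that $d^{-1}\log N\to H(a)$ for some $0\le a<1-1/q$.

Let $M=q^d$. Write $e_\nu$ for the characters of $\mathcal X$ and $|\nu|$ for the Hamming weight of $\nu$. Let $M_j=\binom dj(q-1)^j$, and let $b_\omega$ be the mass function of the binomial distribution with parameters $(d,\omega)$. The kernel with parameter $\omega$ expands as

$$k_\omega(x,y)=\sum_\nu\pi_\omega(\nu)e_\nu(x-y),\qquad\pi_\omega(\nu)=b_\omega(|\nu|)/M_{|\nu|}.$$

Up to factors of $d+1$, we have $M_j=e^{dH(j/d)}$ and $b_\omega(j)=e^{-d\,\mathrm{kl}(j/d,\omega)}$, where $\mathrm{kl}$ is the binary relative entropy. Among weights that sum to one, $w$ minimizes

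$$\mathcal E=\sum_{\nu\ne0}\pi_\omega(\nu)\Big|\sum_jw_je_\nu(x_j)\Big|^2.$$

Put $a^*=\max(a,\omega)$, and fix $\varepsilon>0$ with $a^*+3\varepsilon<1-1/q$. We bound $\mathcal E$ from both sides, each time with probability tending to one.

*Upper bound.* We claim that $\mathcal E\le2\gamma$, where $\gamma=N^{-1}e^{d(\varepsilon-\mathrm{kl}(a^*,\omega))}$.

Realize the nodes as the first $N$ distinct values of an i.i.d. uniform sequence, so that they include its first $N$ terms. Equal weights on these terms give an expected value of at most $1/N$ for the sum defining $\mathcal E$. By Markov's inequality, this proves the claim when $a\le\omega$.

For $a>\omega$ we follow Bach (2017). Let $\pi'$ equal $\pi_\omega$, except that $\pi'(0)=2\gamma$. Set $\psi(x)=\big(\sqrt{\pi'(\nu)/(\pi'(\nu)+\gamma)}\,e_\nu(x)\big)_\nu$. Then

$$|\psi(x)|_2^2\le1+\sum_j\min\big(M_j,\,b_\omega(j)/\gamma\big)\le Ne^{-cd}.$$

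For the last inequality, choose $a'\in(\omega,a)$ with $\mathrm{kl}(a',\omega)\ge\mathrm{kl}(a,\omega)-\varepsilon/2$. Use the first entry of the minimum for $j\le a'd$ and the second otherwise.

Apply matrix Bernstein to $\psi$ at the $N$ i.i.d. terms, and let $\|\cdot\|_{\pi'}$ be the RKHS norm for the spectrum $\pi'$. Every $g$ that vanishes on the nodes then satisfies $\|g\|_2^2\le\frac12(\|g\|_2^2+\gamma\|g\|_{\pi'}^2)$, and hence $|\mathbb Eg|^2\le\gamma\|g\|_{\pi'}^2$. The posterior variance of the integral for this kernel is therefore at most $\gamma$. That variance also equals

$$\min_S\big(2\gamma(1-S)^2+S^2\mathcal E\big)=\frac{2\gamma\mathcal E}{2\gamma+\mathcal E},$$

which proves the claim.

*Lower bound.* Let $\omega'=a^*+2\varepsilon$, with corresponding lengthscale $\lambda'$. Obtain $\tilde k$ from $k_{\omega'}$ by keeping only the frequencies with $|\nu|/d\in[a^*+\varepsilon,a^*+3\varepsilon]$. By Hoeffding's inequality, $|\tilde k-k_{\omega'}|\le2e^{-2\varepsilon^2d}$ pointwise.

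Let $Y$ contain each point of $\mathcal X$ independently with probability $\delta=dN/M$. With high probability $|Y|\ge N$, so we may couple the nodes to lie in $Y$. We show that $\tilde k_{YY}\succeq c_0\mathrm{Id}$ for a constant $c_0>0$.

Choose $\varrho>0$ so small that $\delta e^{dH(\varrho)}\le e^{-cd}$, and let $F=\tilde k\,1\{d_H>\varrho d\}$. The entries of $F$ are exponentially small. Viewing $\tilde k$ as an $M\times M$ matrix, we have

$$\delta\|\tilde k\|_{\rm op}\le dN(d+1)e^{-dH(a+\varepsilon)}\le e^{-cd}.$$

Moreover, $\|F-\tilde k\|_{\rm op}\le e^{dH(\varrho)}$ by row sums, and $|F_{x\cdot}|_2^2\le\|\tilde k\|_{\rm op}\,\tilde k(x,x)\le\|\tilde k\|_{\rm op}$. Thus (A.1) gives $\mathbb E\|F_{YY}\|_{\rm op}\to0$.

Join two points of $Y$ when their distance is at most $\varrho d$. The expected number of connected $m$-subsets is at most $m!\,dN(\delta e^{dH(\varrho)})^{m-1}$, which tends to zero for a large constant $m$. With high probability, $(\tilde k-F)_{YY}$ is therefore block diagonal with blocks of size less than $m$. Each block is entrywise within $o(1)$ of the corresponding Gram matrix of $k_{\omega'}$.

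The points of a block are distinguished by at most $m^2$ coordinates. In each of these coordinates, the kernel factor dominates $(1-e^{-\lambda'})1\{x_i=y_i\}$ in the positive semi-definite order. By Schur's product theorem, the Gram matrix dominates $(1-e^{-\lambda'})^{m^2}\mathrm{Id}$. This proves $\tilde k_{YY}\succeq c_0\mathrm{Id}$.

On the retained frequencies, $\pi_\omega(\nu)\ge b_\omega(|\nu|)\,\pi_{\omega'}(\nu)$. It follows that

$$\mathcal E\ge\frac{c_0}{d+1}\,e^{-d\,\mathrm{kl}(a^*+3\varepsilon,\omega)}\,|w|_2^2.$$

Combining the two bounds on $\mathcal E$ gives

$$|w|_1^2\le N|w|_2^2\le\frac{2(d+1)}{c_0}\exp\Big(d\big[\varepsilon+\mathrm{kl}(a^*+3\varepsilon,\omega)-\mathrm{kl}(a^*,\omega)\big]\Big).$$

The bracket tends to zero with $\varepsilon$, which proves the lemma. ∎

## B An exponential lower bound for arbitrary weights

We prove that $R_1>0$ in Theorem 3. We bound the weights by the subarc method of Borwein and Erdélyi (1997), as used for population recovery by Polyanskiy et al. (2017) and De et al. (2020).

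Suppose that $G=\sum_{j\le N}w_jf(\cdot+x_j)$ satisfies $\|G-1\|_1\to0$. We may assume that the nodes are distinct, that $|w_1|$ is the largest absolute weight, and that $\|G\|_1\le2$.

Put $\bar q=1-1/q$ and $b(a)=\bar q+(1\{a\ne0\}-\bar q)/s$. For uniform $u\in\mathbb Z_q$,

$$\mathbb E[b(u+a)\varphi(u+a')]=(1-s)\bar q+s\,b(a-a')=1\{a\ne a'\}.$$

Taking products over coordinates, with $u$ now uniform on $\mathcal X$, gives

$$Q(z):=\sum_jw_jz^{d_H(x_1,x_j)}=\mathbb E\Big[G(u)\prod_i\big(1+(z-1)b(u_i+x_{1,i})\big)\Big].$$

For real $b$ we have $|1+(e^{\mathrm i\theta}-1)b|^2=1+2b(b-1)(1-\cos\theta)$. Hence, for some $C_1=C_1(q,s)$,

$$|Q(e^{\mathrm i\theta})|\le\min\big\{2e^{C_1\theta^2d},\ N|w_1|\big\},\qquad Q(0)=w_1.$$

By subharmonicity of $\log|Q|$, for any $0<\theta_0\le\pi$,

$$\log|w_1|\le\frac{\theta_0}\pi\log\big(2e^{C_1\theta_0^2d}\big)+\Big(1-\frac{\theta_0}\pi\Big)\log(N|w_1|).$$

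Rearranging gives

$$|w|_1\le N|w_1|\le2e^{C_1\theta_0^2d}N^{\pi/\theta_0}.$$

Let $L=e^{D_1d/2}$, so that $\mathbb E[f1\{f\le L\}]\le e^{-c_1d}$ for some $c_1>0$. Choose $\theta_0$ with $C_1\theta_0^2\le c_1/4$, and suppose that $N\le e^{Rd}$ with

$$R<\min\{D_1/2,\ c_1\theta_0/(4\pi)\}.$$

Then $|w|_1\le2e^{c_1d/2}$. Lemma 3, applied to the uniformly shifted nodes, shows that $G(u)\to0$ in probability. This contradicts $\|G-1\|_1\to0$, so $R_1>0$. ∎
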